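# A Short Proof of the Guarantees for Hierarchical Data-driven Descent

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonrigid deformations have many parameters, and recovering them from an image is a non-convex problem. Tian and Narasimhan (Int J Comput Vis 115:44–67, 2015) showed that a coarse-to-fine hierarchy of nearest neighbor predictors nevertheless reaches error $\epsilon$ with $O(C_1^d+C_2\log 1/\epsilon)$ training samples, where $d$ counts the degrees of freedom. We give a short, self-contained proof. Convergence follows from one induction, and the sample bound from one telescoping inequality that replaces the original case analysis. The proof also weakens one hypothesis and slightly lowers one constant. We state explicitly three points that the original analysis leaves implicit, and show by examples that the bound fails if any of them is ignored.

**Keywords** Deformation estimation · Data-driven descent · Global convergence · Sample complexity · Coarse-to-fine methods

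## 1 Introduction

Aligning a deformed image with its template is a basic step in tracking and registration. Local optimization may stop at a wrong alignment, while a single nearest neighbor query needs on the order of $\epsilon^{-d}$ samples to guarantee error $\epsilon$.

Tian and Narasimhan (2015), cited below as TN, avoid both problems by alternating nearest neighbor prediction with rectification, on patches of decreasing size. Their main result has two parts. The error shrinks by a fixed factor in every layer (their Theorem 4), and $O(C_1^d+C_2\log1/\epsilon)$ samples suffice for all layers together (their Theorem 5).

Their count treats full and reduced dimensionality as separate cases. It computes the ratio of consecutive layer costs, locates the layer where this ratio crosses a threshold, and estimates the two resulting sums by different methods. We show that none of these steps is needed. The layer costs are bounded by a sequence with $n_{k+1}=n_k^\theta$, where $0<\theta<1$. For $C_2=2^{1/(1-\theta)}$, the number $2n_{k+1}$ is a weighted geometric mean of $n_k$ and $C_2$, so

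$$n_{k+1}\le(n_k-n_{k+1})+C_2 .$$

This holds for every $k$, and summing it gives the bound.

We make two further simplifications. *First*, the induction hypothesis already bounds the current estimate. The separate geometric series in TN's convergence proof therefore disappears, and their hypothesis $r_1/(1-\bar\gamma)\le c_q$ weakens to $(1+\bar\gamma)r_1\le c_q$. *Second*, one grid construction supplies the samples for all layers. The whole proof is in Sect. 6 and uses no result of TN.

**Limitations.** TN's printed statement needs care in three places.

1. The number of samples per dimension is $\lceil1/\alpha\rceil$, as in their Theorem 2. Their Theorem 5 omits the ceiling.
2. The bound $d$ on the degrees of freedom must apply to the residuals, which is where their proof uses it.
3. Their law for patch sizes restricts the depth of the hierarchy. Corollary 1 covers all depths, with a different $C_2$.

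The Appendix shows that no proof can avoid these points. It is not needed for Sect. 6.

## 2 Related Work

Data-driven descent (Tian and Narasimhan 2012) introduced the pull-back operation and obtained $O(C^d\log1/\epsilon)$ samples under a global Lipschitz condition. The hierarchical method first appeared in Tian and Narasimhan (2013); see also the thesis of Tian (2013). Our comparison is with TN, the latest of these accounts, and we know of no later proof. Supervised descent (Xiong and De la Torre 2014) also has a convergence theory, but it concerns linear updates under Lipschitz and monotonicity conditions.

The model, the conditions and the algorithm below are TN's. So are the use of grids and the three estimates in our induction step (pull-back, nearest neighbor and averaging), which we derive directly. Absorbing a sublinear power into a linear term is a standard device, usually presented through Young's inequality; see Koolen (2016) for related power inequalities in learning theory. Our contribution is its use to sum over the hierarchy, together with the simplifications above.

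## 3 The Deformation Model

Images are real functions on the plane, and $I_0$ is the template. A parameter $s\in\mathbb R^{2K}$ lists the displacements $s(1),\dots,s(K)$ of $K$ landmarks. For points and parameters, $\|\cdot\|$ is the max-norm, and $\|s\|_S=\max_{k\in S}\|s(k)\|$.

Fix weights $b_k(x)\ge0$ with $\sum_kb_k(x)=1$, and write $B(x)s=\sum_kb_k(x)s(k)$. The deformed image $I_s$ is defined by

$$I_s\big(x+B(x)s\big)=I_0(x). \tag{1}$$

As in TN, the warps $x\mapsto x+B(x)s$ are assumed invertible in the parameter range considered. The test image is $I_p$, with $p$ unknown. We use

$$\|B(x)s\|\le\|s\|,\qquad \|(B(x)-B(y))s\|\le c_B\|x-y\|\,\|s\|,\qquad |I_p(x)-I_p(y)|\le c_G\|x-y\|. \tag{2}$$

The first inequality holds because $B(x)s$ is a convex combination. The other two specify TN's smoothness constant $c_B$ and gradient bound $c_G$.

## 4 Relaxed Lipschitz Conditions

A patch $j$ consists of a finite pixel set $R_j$, a nonempty landmark set $S_j$ and an acceptance range $r>0$. Images on $R_j$ are compared in any norm $\|\cdot\|_{R_j}$. Choose $a_j$ with $\|u\|_{R_j}\le a_j\max_{R_j}|u|$ for all $u$. For the usual norms, the area $|R_j|$ will do. Fix $c_q>0$ and define the pull-back error

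$$\eta_j=c_Bc_qc_Ga_j .$$

The following condition says that nearby parameters produce patches that look more alike than those of distant parameters, by a margin exceeding twice the pull-back error.

**Assumption 1** (Relaxed Lipschitz condition) Each patch $j$ has constants $0<\alpha_j\le\gamma_j<1$ and $A_j+2\eta_j<\Gamma_j$ such that, whenever $\|s\|,\|s'\|\le r$,

$$\|s-s'\|_{S_j}\le\alpha_jr\ \Longrightarrow\ \|I_s-I_{s'}\|_{R_j}\le A_jr, \tag{3}$$

$$\|s-s'\|_{S_j}\ge\gamma_jr\ \Longrightarrow\ \|I_s-I_{s'}\|_{R_j}\ge\Gamma_jr. \tag{4}$$

## 5 The Hierarchy

### 5.1 Intuition

Each layer must bring the error within the acceptance range of the next. Fix $\bar\gamma<1$ with $\gamma_j\le\bar\gamma$ for all $j$. The patches are arranged in layers $t=1,\dots,T$, and those of layer $t$ have range

$$r_t=\bar\gamma^{\,t-1}r_1 .$$

In every layer, the sets $S_j$ cover all landmarks. They may overlap.

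### 5.2 The Algorithm

Patch $j$ of layer $t$ has a finite training set $Q_j$ of labels $s$ with $\|s\|\le r_t$. Each label is stored with the restriction of $I_s$ to $R_j$.

**Algorithm 1** (TN's Algorithm 2) Start with $\hat p^0=0$. For $t=1,\dots,T$:

1. Rectify the test image: $J(y)=I_p\big(y+B(y)\hat p^{t-1}\big)$.
2. For each patch $j$ of layer $t$, choose $s_j\in Q_j$ minimizing $\|J-I_{s_j}\|_{R_j}$.
3. For each landmark $k$, set $\hat p^t(k)=\hat p^{t-1}(k)+\operatorname{mean}_j s_j(k)$, where the mean is over the patches of layer $t$ with $k\in S_j$.

The *residual* entering layer $t$ is $\delta_t=p-\hat p^{t-1}$. We call the training sets *dense* if, for every $t$ with $\|\delta_t\|\le r_t$, each patch $j$ of layer $t$ has a label $s$ with $\|s-\delta_t\|_{S_j}\le\alpha_jr_t$. This is the property that TN's uniform sampling is designed to provide.

## 6 Analysis of the Algorithm

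### 6.1 Global Convergence

The rectified image is almost the image of the residual. Its nearest neighbor therefore looks too much like that image to carry a distant label.

**Theorem 1** (Global convergence) *Let Assumption 1 hold and let the training sets be dense. If $\|p\|\le r_1$ and $(1+\bar\gamma)r_1\le c_q$, then*

$$\|\hat p^t-p\|\le\bar\gamma^{\,t}r_1\qquad(0\le t\le T).$$

Since $1+\bar\gamma\le1/(1-\bar\gamma)$, TN's hypothesis on $c_q$ implies ours.

*Proof* We show $\|\delta_t\|\le r_t$ by induction, the case $t=1$ being given. Write $q=\hat p^{t-1}$, $\delta=p-q$ and $r=r_t$, and suppose $\|\delta\|\le r$. Then $\|q\|\le c_q$, because $q=0$ if $t=1$, and $\|q\|\le\|p\|+\|\delta\|\le(1+\bar\gamma)r_1$ otherwise.

Write a pixel $y$ as $z+B(z)\delta$, so that $\|y-z\|\le r$. Applying Eq. 1 twice,

$$I_\delta(y)=I_0(z)=I_p\big(z+B(z)p\big)=I_p\big(y+B(z)q\big).$$

Since $J(y)=I_p\big(y+B(y)q\big)$, Eq. 2 gives $|J(y)-I_\delta(y)|\le c_Gc_Bc_qr$. Hence $\|J-I_\delta\|_{R_j}\le\eta_jr$ for each patch $j$ of the layer.

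Take $s\in Q_j$ with $\|s-\delta\|_{S_j}\le\alpha_jr$. By the choice of $s_j$, the triangle inequality and Eq. 3,

$$\|J-I_{s_j}\|_{R_j}\le\|J-I_s\|_{R_j}\le(\eta_j+A_j)r. \tag{5}$$

Thus $\|I_\delta-I_{s_j}\|_{R_j}\le(A_j+2\eta_j)r<\Gamma_jr$, and Eq. 4 forces $\|\delta-s_j\|_{S_j}<\gamma_jr\le r_{t+1}$. Each $\delta_{t+1}(k)$ is a mean of vectors $\delta(k)-s_j(k)$ with $k\in S_j$, so $\|\delta_{t+1}\|\le r_{t+1}$. □

### 6.2 The Number of Samples

We count samples as TN do: one stitched sample supplies a training patch to every patch of its layer. Layer $t$ therefore costs $N_t=\max_j|Q_j|$, and the total is $N=\sum_tN_t$.

Let $d$ be an integer with $1\le d\le2K$, and put

$$\theta=\bar\gamma^2,\qquad L=\Big\lceil\tfrac12\log_{1/\bar\gamma}(2K/d)\Big\rceil,\qquad\text{so that}\quad 2K\theta^L\le d .$$

TN's count rests on two modeling assumptions. The first is their Eq. 35, relaxed to an inequality. The second is their Observation 1, quantified by their Eqs. 79–80, in the form needed when their Theorem 2 is applied to a residual.

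**Assumption 2** (Patch size) Every patch of layer $t$ has $|S_j|\le K\theta^{t-1}$.

**Assumption 3** (Degrees of freedom) Each patch $j$ of a layer $t\le L$ comes with a $c$-Lipschitz map $f_j:[-r_t,r_t]^d\to\mathbb R^{2K}$, where $c>0$. If $\|\delta_t\|\le r_t$, then $\delta_t$ agrees on $S_j$ with some value of $f_j$.

The training sets below are built from the maps $f_j$ without knowledge of $p$, and Assumption 3 refers to the run with those sets. When $d=2K$ we have $L=0$, and the assumption is empty.

**Theorem 2** (Number of samples) *Let $0<\epsilon<1$ and $T=\lceil\log_{1/\bar\gamma}1/\epsilon\rceil$. Under Assumptions 2 and 3, there are dense training sets with*

$$N\le C_3C_1^d+C_2\log_{1/\bar\gamma}1/\epsilon, \tag{6}$$

*where*

$$C_1=\lceil1/\min_j\alpha_j\rceil,\qquad C_2=2^{1/(1-\bar\gamma^2)},\qquad C_3=2+c_{SS}L,\qquad c_{SS}=\lceil c\rceil^d .$$

*Under the remaining hypotheses of Theorem 1, these sets give $\|\hat p^T-p\|\le\epsilon r_1$.*

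TN have the larger constant $C_3=2+c_{SS}(L+1)$.

*Proof* Consider a patch $j$ of layer $t$. Suppose that $\|\delta_t\|\le r_t$ and that $\delta_t$ agrees on $S_j$ with a value of a $\lambda$-Lipschitz map $f$ on $[-r_t,r_t]^m$. Cut this cube into $(\lceil\lambda\rceil C_1)^m$ equal subcubes. As labels, take the values of $f$ at their centers, with each coordinate clipped to $[-r_t,r_t]$. One of these values is within $r_t/C_1\le\alpha_jr_t$ of $\delta_t$ on $S_j$, and clipping cannot increase this distance. So the labels are dense.

For $t\le L$, use $f=f_j$, which gives $N_t\le c_{SS}C_1^d$. For $t=L+1+k$ with $k\ge0$, let $f$ extend a displacement of $S_j$ by zeros. Then $\lambda=1$ and $m=2|S_j|\le d\theta^k$, so

$$N_t\le n_k:=C_1^{\,d\theta^k}.$$

Now $n_{k+1}=n_k^\theta$ and $C_2^{1-\theta}=2$. Therefore

$$2n_{k+1}=n_k^\theta\,C_2^{1-\theta}\le\max(n_k,C_2)\le n_k+C_2 .$$

Summing $n_{k+1}\le n_k-n_{k+1}+C_2$ over $0\le k\le T-2$ gives

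$$N\le Lc_{SS}C_1^d+\sum_{k=0}^{T-1}n_k\le Lc_{SS}C_1^d+2n_0+C_2(T-1). \tag{7}$$

As $n_0=C_1^d$ and $T-1\le\log_{1/\bar\gamma}1/\epsilon$, this proves Eq. 6. The error bound is Theorem 1 with $\bar\gamma^T\le\epsilon$. □

The summation does not use that $C_1$ is an integer. If one grants TN's unrounded counts (their Eqs. 36 and 47), the same lines give their bound as printed.

Every patch contains a landmark, so Assumption 2, like TN's Eq. 35, can hold only while $K\theta^{t-1}\ge1$. Arbitrarily small errors are reached by continuing with one-landmark patches.

**Corollary 1** (Arbitrary depth) *Suppose that Assumptions 2 and 3 hold for the first $T'$ layers, where $1\le T'\le T$, and that all later patches have one landmark. Then Theorem 2 holds with $\max(C_2,C_1^2)$ in place of $C_2$.*

*Proof* Apply Eq. 7 to the first $T'$ layers. The same grid, with $m=2$, costs $C_1^2$ in each of the other $T-T'$ layers. □

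## 7 Limitations and Future Work

Assumption 3 concerns residuals, and for curved families it cannot be replaced by the same assumption on $p$ (see the Appendix). When $p$ lies in a linear subspace $\mathcal M$, it can be guaranteed in two ways.

*Nested patches.* Suppose that the first $L$ layers partition the landmarks, each refining the previous one. Let $\mathcal M(S_j)$ be the restriction of $\mathcal M$ to $S_j$, and let $f_j$, restricted to $S_j$, have image exactly $\mathcal M(S_j)\cap[-r_t,r_t]^{2|S_j|}$. On $S_j$, the residual is $p$ minus one label from each ancestor patch. All these terms lie in $\mathcal M(S_j)$, so Assumption 3 holds.

*Overlapping patches.* Here we change the algorithm slightly. In each layer $t\le L$, let all patches use one $c$-Lipschitz map with image exactly $\mathcal M\cap[-r_t,r_t]^{2K}$. Let them choose one common label $s$, minimizing

$$\max_j\big(\|J-I_s\|_{R_j}-(A_j+\eta_j)r_t\big).$$

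If $\delta_t\in\mathcal M$ and $\|\delta_t\|\le r_t$, some label is within $r_t/C_1$ of $\delta_t$ on all landmarks, so this minimum is at most zero. The chosen label thus satisfies the final bound of Eq. 5 on every patch, which is all the induction needs. The next residual $\delta_t-s$ is again in $\mathcal M$.

We do not know whether $p\in\mathcal M$ suffices for the unmodified algorithm with arbitrary overlaps.

## 8 Conclusion

The guarantees for hierarchical data-driven descent reduce to two one-step inequalities. The first carries $\|\delta_t\|\le r_t$ from one layer to the next. The second, $2n_{k+1}\le n_k+C_2$, sums to the sample bound without locating the layer at which the decay of the costs slows down.

## Appendix: Why the Three Points Are Necessary

All three examples use one model. Take Lipschitz weights with $b_k=1$ on a disc around landmark $k$, and choose two pixels inside each disc. Take a Lipschitz template that equals the horizontal coordinate near the first pixel and the vertical coordinate near the second. Let $R_j$ consist of the chosen pixels of the landmarks in $S_j$, with the max-norm. For small $r_1$, Eq. 1 gives

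$$\|I_s-I_{s'}\|_{R_j}=\|s-s'\|_{S_j}\qquad(\|s\|,\|s'\|\le r_1).$$

When $c_Br_1\le1/2$, the warps have 2-Lipschitz inverses, so $c_G$ stays bounded. With $c_q=r_1/(1-\bar\gamma)$, we get $\eta_j\to0$ as $r_1\to0$. Hence, for any $0<\alpha<\bar\gamma<1$ and small enough $r_1$, Assumption 1 holds with $\alpha_j=A_j=\alpha$ and $\gamma_j=\Gamma_j=\bar\gamma$.

The lower bounds below apply to any fixed training sets with which Algorithm 1 attains error $\bar\gamma^Tr_1$ for all admissible $p$.

**The ceiling.** Take one patch, $K=3$, $d=6$, $c=1$, $\alpha=2/3$ and $\bar\gamma=\epsilon=3/4$, so that $T=1$. The output is a label. The 64 vertices of $[-r_1,r_1]^6$ are $2r_1$ apart, so they need 64 different labels. Without the ceiling, TN's bound is $3(3/2)^6+2^{16/7}<40$.

**The residuals.** Take $\alpha=1/4$ and $\bar\gamma=1/2$. Let $n\ge2$ be a power of two, and put $T=2\log_2n+1$ and $K=n^5$. Start with one patch and split each patch into four equal parts at every layer, so that the last patches have $n$ landmarks. Choose coordinate vectors $e_0,\dots,e_n$ belonging to one last patch, put $\rho=r_1/n$, and define

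$$f(v)=v\,e_0+\sum_{i=1}^n\max\big(0,\rho-|v-i\rho|\big)\,e_i .$$

This map is 1-Lipschitz and $\|f(v)\|=|v|$. So at every radius $r$, the part of this curve inside $[-r,r]^{2K}$ is $f([-r,r])$, which corresponds to $d=c=1$.

On the chosen patch, every output is a sum of labels from that patch and its ancestors. The outputs there span a space of dimension at most $N$. For the inputs $p=f(i\rho)$ with $1\le i\le n$, the output coordinates along $e_1,\dots,e_n$ form a matrix that is entrywise within $2^{-T}r_1=\rho/(2n)$ of $\rho$ times the identity. This matrix is strictly diagonally dominant, hence invertible. Thus $N\ge n$, whereas the right side of Eq. 6, and of TN's bound, is $O(\log n)$.

**The depth.** Take $K=1$, $d=2$, $\alpha=1/4$, $\bar\gamma=1/2$ and one patch per layer. There are at most $\prod_tN_t$ outputs, and the squares of half-side $2^{-T}r_1$ around them must cover $[-r_1,r_1]^2$. Hence $\prod_tN_t\ge4^T$, and the arithmetic–geometric mean inequality gives $N\ge4T$. Since $C_2=2^{4/3}<4$, this constant cannot be kept at arbitrary depth.
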